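# A Sum Rule for the Excess Risk of Online Covariance-Fitting Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPICE predictor of Zachariah, Stoica and Schön has no tuning parameter, and its penalty does not grow with the number of features $p$. We ask what this costs over an entire data stream. For Gaussian features with an arbitrary, possibly singular, covariance matrix, we prove a sum rule: the relative excess risks, summed over the sample size $n$ with weights $1/n$, asymptotically equal twice the logarithmic increase of the training cost. We then maximize this total over all covariance matrices. Uncorrelated features attain the maximum, which behaves as $\ln(2\ln(p/n_0))$ when the sum starts at $n_0\ll p$. Correlation can, however, concentrate the total into a peak. We show that the largest risk at sample $n$, in units of the noise variance, is asymptotically $1/(1-0.1507\,p/n)$ when $p/n\le 3.15$, and $\sqrt{2\ln(p/n)}$ when $p/n\to\infty$.

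## 1 Introduction

Cross-validation is impractical when a predictor must be updated after every sample. Zachariah, Stoica and Schön [1] avoid it by fitting a covariance model to the data. Their SPICE predictor is a weighted square-root LASSO [2, 3] with penalty level $1/\sqrt n$. The usual theory requires a level that is larger by a factor of about $\sqrt{2\ln p}$.

The available guarantees do not quantify the effect of omitting this factor. The bound in [1, Result 7] requires that no feature has a sample correlation above $1/\sqrt n$ with the residual of a reference predictor. An irrelevant Gaussian feature exceeds this level about one time in three. Later work [4] proves root-$n$ convergence of the out-of-sample error. A stream with many features, however, first passes through sample sizes at which SPICE fits much or all of the noise.

In this paper we ask: *how much excess risk does SPICE accumulate along the stream, and can correlation between the features increase it?* For a linear model with Gaussian features, we find that the accumulated excess risk

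- is determined by the training costs at the two ends of the stream,
- is largest when the features are uncorrelated,
- can be concentrated by redundant features into a peak of height $\sqrt{2\ln(p/n)}$, and no higher.

The first property is reminiscent of Bode's sensitivity integral, which fixes the area under a curve without fixing its shape.

Earlier analyses treat one sample size at a time. Precise risk formulas are known for the square-root LASSO with uncorrelated features [5, 6], and for the LASSO with a well-conditioned covariance matrix and $p$ proportional to $n$ [7]. They are also known for minimum $\ell_1$-norm interpolation with uncorrelated features [8, 9]. The optimistic-rate bounds of Zhou et al. [10] allow any covariance matrix. Applied directly to SPICE, they bound the risk by about $2\ln(2p)$ times the noise variance. We reduce this to $\sqrt{2\ln(p/n)}$ and prove that the constant is optimal. Like several of these works, we use the Gaussian min-max method [6, 11]. Our contributions are the sum rule and the two worst-case results.

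Section 2 states the problem. Section 3 gives a risk formula that is uniform over covariance matrices and accurate enough to be summed over $n$. The main results are in Section 4 and are evaluated numerically in Section 5.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\mathbf d\|_{\mathbf C}^2=\mathbf d^\top\mathbf C\mathbf d$, and $\odot$ is the elementwise product. $Z$ is a standard Gaussian variable. The letter $c$ denotes positive absolute constants that may change between occurrences. A term $o_P(1)$ tends to zero in probability.

## 2 Learning problem

Consider a predictor $\widehat y(\mathbf x)=\boldsymbol\phi^\top(\mathbf x)\mathbf w$ with $p$ features, all of which are penalized. After $n$ samples, let $\mathbf y$ be the output vector and $\boldsymbol\Phi$ the $n\times p$ regressor matrix, with columns $\widetilde{\boldsymbol\phi}_j$. By [1, Result 6], the SPICE weights $\widehat{\mathbf w}_n$ minimize

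$$
V_n(\mathbf w)=\frac{\|\mathbf y-\boldsymbol\Phi\mathbf w\|}{\sqrt n}+\frac{\|\boldsymbol\varphi\odot\mathbf w\|_1}{\sqrt n},\qquad \varphi_j=\frac{\|\widetilde{\boldsymbol\phi}_j\|}{\sqrt n}. \tag{1}
$$

Any minimizer may be chosen. We call $V_n^\star=\min V_n$ the *training cost*.

We assume independent samples with

$$
y_i=\boldsymbol\phi^\top(\mathbf x_i)\mathbf w_\star+\varepsilon_i,\qquad \boldsymbol\phi(\mathbf x_i)\sim\mathcal N(\mathbf 0,\mathbf C). \tag{2}
$$

The noise terms are identically distributed and independent of the features. They have mean zero, variance $\sigma^2>0$ and a finite moment of some order above two. The predictor is invariant to rescaling of the features, so we take $C_{jj}=1$. Nothing else is assumed about $\mathbf C$. In particular, the model allows rank-deficient features and Student-t noise, both of which appear in the experiments of [1].

Given the training data, the mean-squared error at a new sample is $\sigma^2(1+\mathcal E_n)$, where

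$$
\mathcal E_n\triangleq\|\widehat{\mathbf w}_n-\mathbf w_\star\|^2_{\mathbf C}/\sigma^2 \tag{3}
$$

is the relative excess risk. We study $\sum_{n\ge n_0}\mathcal E_n/n$, which gives the same weight to each doubling of the dataset.

In asymptotic statements the noise distribution is fixed and $n_0\to\infty$. The quantities $p$, $\mathbf C$ and $\mathbf w_\star$ may depend on $n_0$, subject to

$$
\frac{\Lambda^3}{n_0}\left(\ln(epn_0)+\frac{\|\mathbf w_\star\|_1^2}{\sigma^2}\right)\to0,\qquad \Lambda\triangleq\ln(ep). \tag{4}
$$

Thus $p$ may grow faster than any power of $n_0$.

*Remark 1.* Up to logarithms, (4) requires $\|\mathbf w_\star\|_1\ll\sigma\sqrt{n_0}$. This is also the range in which the bound of [1, Result 7] is small. $\Diamond$

## 3 Risk at a fixed sample size

Let $m$ be the rank of $\mathbf C$. Write $\mathbf C=\mathbf A^\top\mathbf A$, where $\mathbf A$ is $m\times p$ with unit columns $\mathbf a_j$. For $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_m)$, define

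$$
\mathcal P\triangleq\{\mathbf z:\|\mathbf A^\top\mathbf z\|_\infty\le1\},\qquad F(t)\triangleq\mathrm E\left[\operatorname{dist}^2(\mathbf g,t\mathcal P)\right]. \tag{5}
$$

Thus $F(t)$ is the expected energy of a LASSO fit to pure noise, with regressors $\mathbf A$ and threshold $t$. Next, define

$$
v_n^2\triangleq\max_{t\ge1}\frac{1-F(t)/n}{t^2},\qquad \rho_n\triangleq\frac1{1-F(t_n)/n}, \tag{6}
$$

where $t_n$ is the maximizer. Appendix A.2 shows that $t_n$ exists and is unique, and that $v_n>0$.

**Result 1.** *There is an absolute constant $c_0>0$ with the following property. Fix any nonzero noise vector $\boldsymbol\varepsilon\in\mathbb R^n$, and let*

$$
s_n=\frac{\|\boldsymbol\varepsilon\|}{\sqrt n},\qquad \zeta_n=\frac{\sqrt{\ln(epn)}+\|\mathbf w_\star\|_1/s_n}{\sqrt n}.
$$

*If $\zeta_n\le c_0/\Lambda$, then with probability at least $1-c/n^2$ over the features,*

$$
\left|V_n^\star/s_n-v_n\right|\le c\Lambda^{1/4}\zeta_n, \tag{7}
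$$

*and every $\mathbf w$ with $V_n(\mathbf w)\le V_n^\star+s_n\zeta_n$ satisfies*

$$
\left|\,\|\mathbf w-\mathbf w_\star\|^2_{\mathbf C}/s_n^2-(\rho_n-1)\right|\le c\Lambda^{3/4}\sqrt{\zeta_n}. \tag{8}
$$

*Proof.* See Appendix B. $\square$

The constants do not involve the eigenvalues of $\mathbf C$ or the ratio $p/n$. The result holds whether or not SPICE interpolates the data. Under (4) it gives $1+\mathcal E_n=(1+o_P(1))\rho_n$ for $n\ge n_0$, so $\rho_n$ is the risk in units of the noise variance.

*Remark 2.* The expression $\rho_n-1=F(t_n)/(n-F(t_n))$ has the form found in [5] for uncorrelated features. What we need in addition is the uniform error bound. $\Diamond$

*Remark 3.* By (8), the results below also hold for online iterates whose cost stays within $s_n\zeta_n$ of the minimum. We do not analyze how many cycles the algorithm in [1] needs to reach this accuracy. $\Diamond$

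## 4 Risk along the data stream

### 4.1 The sum rule

The function $F$ depends on $\mathbf C$ in a complicated way. It can be eliminated by summing over $n$.

**Result 2.** *Assume (4), and put $V_\infty^\star=\sigma$. Then*

$$
\boxed{\ \sum_{n_1\le n<n_2}\frac{\mathcal E_n}{n}=2\ln\frac{V^\star_{n_2}}{V^\star_{n_1}}+o_P(1),\ } \tag{9}
$$

*where the supremum of the error over $n_0\le n_1<n_2\le\infty$ tends to zero in probability. Moreover,*

$$
\mathcal T(n_0)\triangleq\sum_{n\ge n_0}\frac{\mathcal E_n}{n}=2\ln\frac1{v_{n_0}}+o_P(1). \tag{10}
$$

*Proof.* See Appendix C. $\square$

The left-hand side of (9) consists of out-of-sample errors. For finite $n_2$, the right-hand side is computed from the training data alone, without knowledge of $\mathbf C$, $\mathbf w_\star$ or $\sigma$. If $\sigma$ is known, the training cost at sample $n_1$ already determines the weighted sum of all future excess risks.

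*Remark 4.* For ridgeless $\ell_2$ regression, the overfitting coefficient of [12] is, up to sign, the logarithmic derivative of the effective ridge parameter with respect to $n$. This is the closest analogue of (9) that we know. The conservation law in [12] is a different identity, which sums over eigenfunctions at a fixed $n$. See also [13], where errors of ridge-penalized models are predicted across sample sizes by the replica method. $\Diamond$

### 4.2 The largest total

Define

$$
q(t)=\Pr\{|Z|\ge t\},\qquad F_0(t)=\mathrm E\left[(|Z|-t)_+^2\right],
$$

and the constants $\alpha=F_0(1)\approx0.1507$ and $\gamma_0=1/q(1)\approx3.151$. Let

$$
S(\gamma)\triangleq\min_{t\ge1:\ \gamma F_0(t)<1}\ \ln\frac{t^2}{1-\gamma F_0(t)}. \tag{11}
$$

**Result 3.** *Assume (4). For every sequence of covariance matrices,*

$$
\boxed{\ \mathcal T(n_0)\le S(p/n_0)+o_P(1),\ } \tag{12}
$$

*with equality when $\mathbf C=\mathbf I$. Furthermore,*

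$$
S(\gamma)=\begin{cases}-\ln(1-\alpha\gamma),&\gamma\le\gamma_0,\\ \ln(2\ln\gamma)+o(1),&\gamma\to\infty.\end{cases} \tag{13}
$$

*Proof.* See Appendix D.1. $\square$

The total therefore grows at most doubly logarithmically in $p$, however the features are correlated.

*Remark 5.* Suppose the penalty in (1) is multiplied by $\lambda\ge1$. The proofs of Results 1 and 2 then apply with $\lambda\mathcal P$ in place of $\mathcal P$ and $\lambda\|\mathbf w_\star\|_1$ in place of $\|\mathbf w_\star\|_1$. In (11), $F_0(t)$ becomes $F_0(\lambda t)$. As $\gamma=p/n_0\to\infty$, the largest total is

$$
2\ln\max\left\{1,\ \sqrt{2\ln\gamma}/\lambda\right\}+o(1).
$$

That is, it equals twice the logarithm of the factor by which the penalty falls short of $\sqrt{2\ln\gamma}$. $\Diamond$

### 4.3 The largest peak

Result 3 does not say how the total is distributed over the stream. Let $\overline\rho(n,p)$ be the supremum of $\rho_n$ over all $p\times p$ covariance matrices with unit diagonal.

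**Result 4.** *For all $n$, $p$ and $\mathbf C$,*

$$
\rho_n-\sqrt{\rho_n(\rho_n-1)\,(p/n)F_0(t)}\le t\qquad\text{for every }t\ge1. \tag{14}
$$

*In addition:*

1) *If $p/n\le\gamma_0$, then $\overline\rho(n,p)=1/(1-\alpha p/n)$, and this value is attained by $\mathbf C=\mathbf I$.*

2) *If $p/n\to\infty$ and (4) holds with $n_0=n$, then*

$$
\boxed{\ \overline\rho(n,p)=(1+o(1))\sqrt{2\ln(p/n)}.\ } \tag{15}
$$

*This value is attained asymptotically by matrices $\mathbf C^\circ$ of rank $(1+o(1))n$, whereas $\rho_n\to1$ for $\mathbf C=\mathbf I$.*

3) *In the setting of 2), let $K\to\infty$ so slowly that $\ln K=o(\ln(p/n))$ and (4) holds with $n_0=\lceil n/K\rceil$. Then both $\mathbf C^\circ$ and $\mathbf I$ give equality in (12). The sample sizes between $n_0$ and $Kn$ contribute all but $o_P(1)$ of the total for $\mathbf C^\circ$, and only $o_P(1)$ for $\mathbf I$.*

*Proof.* See Appendix D.2. $\square$

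Under $\mathbf C^\circ$, all but about $n$ features are linear combinations of the others. Such redundancy can make the risk of SPICE an arbitrarily large multiple of the optimal risk, even when $\mathbf w_\star=\mathbf 0$. By 3), the total is the same as for uncorrelated features, and only its timing differs.

*Remark 6.* The range in 1) cannot be extended. For $\mathbf C=\mathbf I$, the value $\rho_n$ is strictly decreasing in $p/n$ beyond $\gamma_0$, cf. Appendix D.1. On the other hand, one may take $\lfloor\gamma_0n\rfloor$ uncorrelated features and add copies of them. The copies leave $\mathcal P$ unchanged, so $\rho_n\to1/(1-\alpha\gamma_0)\approx1.90$. For a fixed ratio $p/n>\gamma_0$ we have this lower bound and the upper bound (14), but not the exact value of $\overline\rho$. $\Diamond$

## 5 Numerical illustration

Table 1 evaluates the formulas above and involves no simulation. With as many features as samples, the asymptotic risk of SPICE is at most 18% above the noise level for every covariance matrix. The peak (15) is unbounded but grows slowly.

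**Table 1:** Risk normalized by the noise variance, and largest total.

| $\gamma=p/n$ | $\rho_n$ for $\mathbf C=\mathbf I$ | Bound (14), any $\mathbf C$ | $S(\gamma)$ |
|---|---|---|---|
| 1 | 1.18 | 1.18 | 0.16 |
| 2 | 1.43 | 1.43 | 0.36 |
| $\gamma_0$ | 1.90 | 1.90 | 0.64 |
| 10 | 1.45 | 2.74 | 1.37 |
| 100 | 1.23 | 3.61 | 2.10 |
| 1000 | 1.15 | 4.26 | 2.52 |

## 6 Conclusions

We determined what the fixed penalty of SPICE costs along a data stream with Gaussian features. The accumulated excess risk can be read off from the training cost, and uncorrelated features maximize it. Correlated features can concentrate it into a peak, whose largest height we found for $p/n\le\gamma_0$ and for $p/n\to\infty$.

The exact height at intermediate ratios remains open. So does the validity of the sum rule for non-Gaussian features and for signals that violate (4).

## Appendix A: Auxiliary bounds

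Let

$$
N(\mathbf u)=\min\{\|\mathbf d\|_1:\mathbf A\mathbf d=\mathbf u\}=\max_{\mathbf z\in\mathcal P}\mathbf z^\top\mathbf u,
$$

where the equality is linear programming duality. Exchanging a maximum and a minimum gives, for $r,t\ge0$,

$$
\max_{\|\mathbf u\|\le r}\{\mathbf b^\top\mathbf u-tN(\mathbf u)\}=r\operatorname{dist}(\mathbf b,t\mathcal P). \tag{16}
$$

In particular, the distance is convex in $t$, and hence so is $\sqrt{F(t)}$. Since $\mathcal P$ contains the unit ball, $F(t)\to0$ as $t\to\infty$.

### A.1 Comparison with uncorrelated features

Integration by parts gives $\mathrm E[|Z|(|Z|-t)_+]=q(t)$, so

$$
\frac{d}{dt}\frac{F_0(t)}{t^2}=-\frac{2q(t)}{t^3}. \tag{17}
$$

On $s>0$, the density of $|Z|-t$ is $\sqrt{2/\pi}\,e^{-t^2/2}e^{-ts-s^2/2}$. Dropping the factor $e^{-ts}$ gives the first bound below. Given $|Z|\ge t$, the overshoot is stochastically smaller than an exponential variable of rate $t$, which gives the second:

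$$
F_0(t)\le e^{-t^2/2},\qquad F_0(t)\le 2q(t)/t^2. \tag{18}
$$

By the monotone likelihood ratio of these densities, $F_0/q$ is strictly decreasing.

We will use the inequality

$$
F(t)\le pF_0(t),\qquad t>0, \tag{19}
$$

which is an equality when $\mathbf C=\mathbf I$, since $\mathcal P$ is then a cube. Related bounds, up to constants, are given by Bellec [14]. Breheny [15] argued that uncorrelated features are the worst case for false selections. The proof below uses Stein's identity as in the degrees-of-freedom formula of [16].

Let $\Pi$ be the projection onto $t\mathcal P$, and let $\mathcal A(\mathbf z)=\{j:|\mathbf a_j^\top\Pi(\mathbf z)|=t\}$. The function $\mathbf a_j^\top\Pi(\mathbf g)$ is odd and 1-Lipschitz, so zero is a median. By the Gaussian isoperimetric inequality, a 1-Lipschitz function of $\mathbf g$ deviates from a median by at least $t$ with probability at most $q(t)$. Hence $\mathrm E|\mathcal A(\mathbf g)|\le pq(t)$.

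The map $\mathbf f(\mathbf z)=\mathbf z-\Pi(\mathbf z)$ is 1-Lipschitz, and $\mathbf f(\mathbf z)$ lies in the span of $\{\mathbf a_j:j\in\mathcal A(\mathbf z)\}$. By continuity, $\mathcal A(\mathbf z')\subseteq\mathcal A(\mathbf z)$ for $\mathbf z'$ near $\mathbf z$. Wherever the Jacobian of $\mathbf f$ exists, it therefore has norm at most one and rank at most $|\mathcal A(\mathbf z)|$. Stein's identity yields

$$
\mathrm E[\mathbf g^\top\mathbf f(\mathbf g)]=\mathrm E[\operatorname{div}\mathbf f(\mathbf g)]\le pq(t).
$$

The gradient of $\operatorname{dist}^2(\cdot,\mathcal P)$ at $\mathbf g/t$ is $2\mathbf f(\mathbf g)/t$. Thus

$$
\frac d{dt}\frac{F(t)}{t^2}=\frac d{dt}\mathrm E\left[\operatorname{dist}^2(\mathbf g/t,\mathcal P)\right]=-\frac{2\,\mathrm E[\mathbf g^\top\mathbf f(\mathbf g)]}{t^3}\ge-\frac{2pq(t)}{t^3}.
$$

Integrating over $[t,\infty)$ and using (17) proves (19).

### A.2 Saddle-point form of (6)

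The objective in (6) is continuous, positive for large $t$, and tends to zero. It therefore has a maximizer $t_n$, and $v_n>0$.

For $r\ge0$ and $0\le\beta\le1$, define

$$
\Psi(r,\beta)=\beta\sqrt{1+r^2}-rk(\beta),\qquad k(\beta)=\sqrt{\mathrm E[\operatorname{dist}^2(\beta\mathbf g,\mathcal P)]/n}.
$$

The function $k$ is convex, so $\Psi$ is convex in $r$ and concave in $\beta$. Also, $k^2(\beta)=\beta^2F(1/\beta)/n$ for $\beta>0$.

The infimum of $\Psi$ over $r$ equals $\sqrt{\beta^2-k^2(\beta)}$ if $k(\beta)\le\beta$, and $-\infty$ otherwise. If $k(\beta)<\beta$, it is attained only where $1+r^2=\beta^2/(\beta^2-k^2(\beta))$. The minimax theorem gives $\inf_r\max_\beta\Psi=v_n$. Since $\Psi(r,1/t_n)\to\infty$ as $r\to\infty$, the outer infimum is attained at some $r_n$. Consequently,

$$
\Psi(r_n,\beta)\le v_n=\Psi(r_n,1/t_n)\le\Psi(r,1/t_n) \tag{20}
$$

for all $r$ and $\beta$. It follows that $1+r_n^2=(t_nv_n)^{-2}=\rho_n$. This holds with the same $r_n$ for every maximizer $t_n$, so $t_n$ is unique.

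We have $k(1/t_n)=r_n/(t_n\sqrt{\rho_n})$ and $\rho_n(1+r^2)-(1+rr_n)^2=(r-r_n)^2$. Therefore

$$
\Psi(r,1/t_n)-v_n=\frac{\sqrt{\rho_n(1+r^2)}-1-rr_n}{t_n\sqrt{\rho_n}}\ge\frac{(r-r_n)^2}{2t_n\rho_n\sqrt{1+r^2}}. \tag{21}
$$

Taking $\beta=1/t$ in (20) and multiplying by $t\sqrt{\rho_n}$ gives

$$
\rho_n-\sqrt{\rho_n(\rho_n-1)F(t)/n}\le t/t_n,\qquad t\ge1. \tag{22}
$$

For $t=\sqrt{2\ln(4p)}$, (18) and (19) give $F(t)\le1/4$. Then (22) implies

$$
t_n\rho_n\le4\sqrt\Lambda,\qquad\text{and hence}\qquad v_n\ge1/(4\sqrt\Lambda). \tag{23}
$$

## Appendix B: Cost and risk formulas (7) and (8)

We use the Gaussian min-max theorem in the form given in [6, Theorem 3]. Let $\mathbf G$, $\mathbf g$ and $\mathbf h$ have independent standard Gaussian entries. For compact sets $\mathcal U,\mathcal Z$ and a continuous function $\psi$, put

$$
\begin{aligned}
X&=\min_{\mathbf u\in\mathcal U}\max_{\mathbf z\in\mathcal Z}\ \{-\mathbf z^\top\mathbf G\mathbf u+\psi(\mathbf u,\mathbf z)\},\\
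Y&=\min_{\mathbf u\in\mathcal U}\max_{\mathbf z\in\mathcal Z}\ \{\|\mathbf u\|\mathbf h^\top\mathbf z-\|\mathbf z\|\mathbf g^\top\mathbf u+\psi(\mathbf u,\mathbf z)\}.
\end{aligned}
$$

Then $\Pr\{X<a\}\le2\Pr\{Y\le a\}$ for every $a$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr\{X>a\}\le2\Pr\{Y\ge a\}$.

Rescale the outputs so that $s_n=1$. Write $\boldsymbol\Phi=\mathbf G\mathbf A$, where $\mathbf G$ is $n\times m$ and standard Gaussian. Define the convex function

$$
J(\mathbf u)=\frac{\|\boldsymbol\varepsilon-\mathbf G\mathbf u\|+N(\mathbf u)}{\sqrt n}.
$$

Below, $\mathcal Z$ is the unit ball and $\xi=\sqrt{6\ln(epn)}\ge2$. Each probabilistic statement holds outside an event of probability $c/n^2$.

*Step 1) Concentration.* A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It lies within $\xi$ of its mean, except with probability $2(epn)^{-3}$.

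The component of $\mathbf h$ along $\boldsymbol\varepsilon$ thus has length at most $\xi$, and the length of its orthogonal component is within $2\xi$ of $\sqrt n$. By the triangle inequality in the plane,

$$
\left|\,\|\boldsymbol\varepsilon+r\mathbf h\|-\sqrt{n(1+r^2)}\right|\le3\xi r\qquad\text{for all }r\ge0. \tag{24}
$$

A union bound also gives

$$
\left|\operatorname{dist}(\beta\mathbf g,\mathcal P)-\sqrt n\,k(\beta)\right|\le2\xi\qquad\text{for }\beta\in\{1/t_n\}\cup\{0,\tfrac1n,\dots,1\}. \tag{25}
$$

Likewise, $\max_j|\varphi_j-1|\le\eta\triangleq2\xi/\sqrt n$. We have $\eta\le5\zeta_n\le1/2$ when $c_0$ is small.

*Step 2) Lower bound on $J$.* Let $\mathcal U$ be the ball of radius $\overline r=2\sqrt{\rho_n}$, and take

$$
\psi=\mathbf z^\top\boldsymbol\varepsilon+N(\mathbf u)-\sqrt n\,\Psi(\|\mathbf u\|,1/t_n).
$$

In $Y$, choose $\mathbf z$ of length $1/t_n$ in the direction of $\boldsymbol\varepsilon+\|\mathbf u\|\mathbf h$. Then (16), (24) and (25) give $Y\ge-5\xi\overline r$. By the first comparison,

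$$
J(\mathbf u)\ge\Psi(\|\mathbf u\|,1/t_n)-c\sqrt{\rho_n}\,\zeta_n\qquad\text{for all }\|\mathbf u\|\le\overline r. \tag{26}
$$

*Step 3) Upper bound on $\min J$.* Let $\mathcal U$ be the ball of radius $r_n$, and take $\psi=\mathbf z^\top\boldsymbol\varepsilon+N(\mathbf u)$. By (24), the minimax theorem and (16),

$$
\begin{aligned}
Y&\le3\xi r_n+\min_{\|\mathbf u\|\le r_n}\max_{0\le\beta\le1}\{\beta\sqrt{n\rho_n}-\beta\mathbf g^\top\mathbf u+N(\mathbf u)\}\\
&=3\xi r_n+\max_{0\le\beta\le1}\{\beta\sqrt{n\rho_n}-r_n\operatorname{dist}(\beta\mathbf g,\mathcal P)\}.
\end{aligned}
$$

The distance is nondecreasing in $\beta$. Rounding $\beta$ down to the grid in (25) and using (20) gives

$$
Y\le\sqrt n\,v_n+5\xi r_n+\sqrt{\rho_n/n}.
$$

By the second comparison, there is a point $\mathbf u_0$ with

$$
\|\mathbf u_0\|\le r_n,\qquad J(\mathbf u_0)\le v_n+c\sqrt{\rho_n}\,\zeta_n. \tag{27}
$$

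*Step 4) From $J$ to $V_n$.* Let $b=\|\mathbf w_\star\|_1/\sqrt n\le\zeta_n$ and $\mathbf u=\mathbf A(\mathbf w-\mathbf w_\star)$, so that $\|\mathbf u\|=\|\mathbf w-\mathbf w_\star\|_{\mathbf C}$. The triangle inequality gives

$$
V_n(\mathbf w)\ge(1-\eta)J(\mathbf u)-b,\qquad V_n^\star\le(1+\eta)(\min J+b).
$$

Since $\min J\le J(\mathbf 0)=1$, it follows that $|V_n^\star-\min J|\le c\zeta_n$. It also follows that $J(\mathbf u)\le\min J+c\zeta_n$ for every $\mathbf w$ considered in Result 1.

By (27) and convexity, $J\le v_n+c\sqrt{\rho_n}\zeta_n$ on the segment from $\mathbf u_0$ to such a $\mathbf u$. If a point of this segment has norm $r\le\overline r$, then (21), (23) and (26) imply

$$
(r-r_n)^2\le c\,t_n\rho_n^2\zeta_n\le c\Lambda\zeta_n.
$$

For small $c_0$ the right-hand side is less than one, while $\overline r-r_n\ge1$. The segment therefore cannot reach the sphere of radius $\overline r$, and the bound holds at $r=\|\mathbf u\|$. Since $r+r_n\le c\Lambda^{1/4}$, this proves (8).

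The same argument places every minimizer of $J$ inside the sphere. Then (20), (26) and (27) give $|\min J-v_n|\le c\sqrt{\rho_n}\zeta_n$, which proves (7). $\square$

## Appendix C: Sum rule (9)

We first derive a deterministic identity. Insert $t_n$ into the problem (6) for $n+1$ samples, and $t_{n+1}$ into the problem for $n$ samples. Using $F(t_n)/(nt_n^2)=(\rho_n-1)v_n^2$, we obtain

$$
v_{n+1}^2\ge v_n^2\left(1+\frac{\rho_n-1}{n+1}\right),\qquad v_n^2\ge v_{n+1}^2\left(1-\frac{\rho_{n+1}-1}{n}\right).
$$

For $n\ge8\sqrt\Lambda$, taking logarithms and using (23) gives

$$
\frac{\rho_n-1}{n}-\frac{c\Lambda}{n^2}\le2\ln\frac{v_{n+1}}{v_n}\le\frac{\rho_{n+1}-1}{n+1}+\frac{c\Lambda}{n^2}.
$$

For a given $\mathbf C$ we have $1-F(1)/n\le v_n^2\le1$, so $v_n\to v_\infty\triangleq1$. Summing over $n$ yields

$$
\left|\sum_{n_1\le n<n_2}\frac{\rho_n-1}{n}-2\ln\frac{v_{n_2}}{v_{n_1}}\right|\le\frac{c\Lambda}{n_0}\qquad\text{for }n_0\le n_1<n_2\le\infty. \tag{28}
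$$

We now transfer (28) to the data. The variable $\varepsilon_i^2$ has a moment of order above one. By the Marcinkiewicz–Zygmund strong law, there is an $a>0$ such that, with probability tending to one,

$$
|s_n^2/\sigma^2-1|\le n^{-a}\qquad\text{for all }n\ge n_0.
$$

Condition on such a noise sequence. By (4), Result 1 applies at every $n\ge n_0$ when $n_0$ is large. By a union bound, its conclusions hold for all these $n$ with probability at least $1-c/n_0$. On this event,

$$
\sum_{n\ge n_0}\frac{|\mathcal E_n-(\rho_n-1)|}{n}\le n_0^{-a}\sum_{n\ge n_0}\frac{\rho_n-1}{n}+c\Lambda^{3/4}\sum_{n\ge n_0}\frac{\sqrt{\zeta_n}}{n}.
$$

By (23) and (28), the first term is at most $n_0^{-a}(\ln(16\Lambda)+o(1))$, which tends to zero. The second is at most a constant times the fourth root of the expression in (4).

Finally, (7) and (23) give

$$
\sup_{n\ge n_0}\left|\ln\frac{V_n^\star}{\sigma v_n}\right|\le cn_0^{-a}+c\Lambda^{3/4}\sup_{n\ge n_0}\zeta_n\to0.
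$$

Together with (28), these estimates prove (9) and (10). $\square$

## Appendix D: Worst-case bounds

### D.1 Total (12)

By (6) and (19), $2\ln(1/v_n)\le S(p/n)$, with equality for $\mathbf C=\mathbf I$. Thus (12) follows from (10).

By (17),

$$
\frac{d}{dt}\frac{1-\gamma F_0(t)}{t^2}=\frac{2(\gamma q(t)-1)}{t^3}.
$$

If $\gamma\le\gamma_0$, the optimum in (11) is therefore at $t=1$. Otherwise it is at $\tau(\gamma)\triangleq q^{-1}(1/\gamma)$, where

$$
\gamma F_0(\tau)=F_0(\tau)/q(\tau)\le2/\tau^2. \tag{29}
$$

Since $\tau(\gamma)\sim\sqrt{2\ln\gamma}$ as $\gamma\to\infty$, this proves (13).

For $\mathbf C=\mathbf I$ and $\gamma=p/n$, we also obtain $\rho_n=1/(1-\alpha\gamma)$ when $\gamma\le\gamma_0$. When $\gamma>\gamma_0$ we obtain $\rho_n=1/(1-F_0(\tau)/q(\tau))$, which decreases strictly to one. $\square$

### D.2 Peak (15)

Inequality (14) follows from (19), (22) and $t_n\ge1$. Taking $t=1$ gives $\rho_n-1\le\rho_n\alpha p/n$. Together with Appendix D.1, this proves part 1).

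For part 2), put $M=\sqrt{2\ln(p/n)}$. Taking $t=\tau=\tau(p/n)$ in (14) and using (29) gives

$$
\rho_n\le\frac{\tau}{1-\sqrt2/\tau}=(1+o(1))M.
$$

We construct a matching covariance matrix in three steps.

*Step 1) Choice of features.* Let $m=\lceil n(1+1/M)\rceil$. Draw an $m\times p$ standard Gaussian matrix and normalize its columns to obtain $\mathbf A$, which has rank $m$ almost surely. Define

$$
W(\mathbf b)=\min_{\mathbf d}\left\{\|\mathbf b-\mathbf A\mathbf d\|+\|\mathbf d\|_1/\sqrt m\right\}\le\|\mathbf b\|.
$$

For a unit vector $\mathbf e$, the value $W(\mathbf e)$ is itself a SPICE training cost. It corresponds to $m$ samples, $\mathbf C=\mathbf I$, $\mathbf w_\star=\mathbf 0$ and $\boldsymbol\varepsilon=\sqrt m\,\mathbf e$, as is seen by substituting $d_j=\|\widetilde{\boldsymbol\phi}_j\|w_j$ in (1). By (7), (13) and (4),

$$
\mathrm E_{\mathbf A}[W(\mathbf e)]\le \exp(-S(p/m)/2)+c\Lambda^{1/4}\zeta_m+c/m^2=(1+o(1))/M.
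$$

We may therefore fix an $\mathbf A$ of rank $m$ for which the average of $W$ over the unit sphere is at most $(1+o(1))/M$. Let $\mathbf C^\circ=\mathbf A^\top\mathbf A$. From here on, $F$, $v_n$, $t_n$ and $\rho_n$ refer to $\mathbf C^\circ$.

*Step 2) Bounds on $F$.* For $t\ge1$, let $\mathbf z$ be the projection of $\mathbf g$ onto $t\mathcal P$. Then $\|\mathbf z\|\le\|\mathbf g\|$ and $\|\mathbf A^\top\mathbf z\|_\infty\le t$, so

$$
\mathbf g^\top\mathbf z\le\min_{\mathbf d}\left\{\|\mathbf g\|\,\|\mathbf g-\mathbf A\mathbf d\|+t\|\mathbf d\|_1\right\}\le t\max\{\|\mathbf g\|,\sqrt m\}\,W(\mathbf g).
$$

The function $W$ is homogeneous, and the length and direction of $\mathbf g$ are independent. Hence $\mathrm E[\mathbf g^\top\mathbf z]\le m\mu t$, where $\mu=(1+o(1))/M$ does not depend on $t$. The Cauchy–Schwarz inequality gives $\sqrt{mF(t)}\ge\mathrm E[\mathbf g^\top(\mathbf g-\mathbf z)]$, and so

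$$
\sqrt{F(t)/m}\ge1-\mu t,\qquad t\ge1. \tag{30}
$$

For a bound in the other direction, let $\tau=\tau(p/m)\sim M$. We have $F(0)=m$, and $F(\tau)\le2m/\tau^2$ by (19) and (29). Convexity of $\sqrt F$ yields

$$
\sqrt{F(1)/m}\le1-\frac1\tau+\frac{\sqrt2}{\tau^2}=1-\frac{1+o(1)}{M}. \tag{31}
$$

*Step 3) The risk at sample $n$.* Put $\kappa=\mu(M+1)$, which tends to one. Note that $1+1/M\le m/n\le1+(1+o(1))/M$. By (30), $F(t)/m\ge\max\{0,1-2\mu t\}$. Combining these facts with (31), we obtain

$$
1-\frac{F(t)}n\le\frac{2\kappa t-1}{M}\quad(t\ge1),\qquad 1-\frac{F(1)}n\ge\frac{1-o(1)}{M}.
$$

By (6), it follows that

$$
1-o(1)\le Mv_n^2\le\frac{2\kappa t_n-1}{t_n^2}=\kappa^2-\left(\kappa-\frac1{t_n}\right)^2.
$$

Thus $t_n\to1$, and $\rho_n\ge M/(2\kappa t_n-1)=(1-o(1))M$. This proves part 2).

For part 3), let $n_2=\lceil Kn\rceil$. Since $F(t_{n_0})<n_0=o(m)$, (30) gives $t_{n_0}\ge(1-o(1))M$. The condition on $K$ and (13) then imply

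$$
2\ln(1/v_{n_0})\ge2\ln t_{n_0}\ge2\ln M-o(1)=S(p/n_0)-o(1).
$$

By (10), $\mathbf C^\circ$ gives equality in (12). Moreover, $v_{n_2}^2\ge1-m/n_2\to1$, so the sample sizes from $n_2$ onward contribute $o_P(1)$.

For $\mathbf C=\mathbf I$, the sample sizes between $n_0$ and $n_2$ contribute $S(p/n_0)-S(p/n_2)+o_P(1)$. This is $o_P(1)$ by (13). $\square$
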